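# How Much Space Does Offline Time-Independent Multi-Agent Path Planning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline time-independent multi-agent path planning (OTIMAPP) asks for fixed paths that bring $N$ agents to their goals under every fair schedule. This paper determines how much space guarantees that such paths exist, for undirected graphs with pairwise distinct starts and goals. If the agents have access to a biconnected, goal-free roadmap with at least $6N^4$ vertices, a solution exists and can be found in polynomial time. The exponent four is optimal, even for planar roadmaps of maximum degree three. For subgraphs of the square grid, the threshold is $\Theta(N^3)$. As a consequence, the relaxed problem solved by deadlock-based search is fixed-parameter tractable in $N$.

## 1 Introduction

Agents that share a workspace need spare room to get past one another. When a planner controls the order of moves, very little room is enough: on a biconnected graph other than a cycle, two vacant vertices permit any rearrangement [Wilson, 1974; Kornhauser et al., 1984].

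Okumura et al. [2022] introduced OTIMAPP, in which the planner gives up this control. Each agent receives a path and advances whenever it is activated and its next vertex is vacant. All agents must arrive, whatever the order of activations. Those authors characterized solutions by deadlocks, proved hardness results, and developed two solvers. They also observed that some instances solvable with runtime support have no OTIMAPP solution.

This raises a question for anyone who designs a workspace. *Can extra space replace runtime coordination, and if so, how much space is needed?*

Suppose that starts and goals are parking bays beside a shared roadmap. If the roadmap is a ring with more than $N$ vertices, all $N$ agents can travel clockwise, and they are too few to fill the ring. If the roadmap has a bridge, two agents crossing it in opposite directions can meet head-on, however large the rest is. The question therefore concerns biconnected roadmaps. The ring suggests that linear size might be enough. The correct answer is quartic.

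Our results, all for undirected graphs with pairwise distinct starts and goals, fall into two groups.

▶ *We determine the space threshold up to a constant factor.* Section 4 gives a polynomial-time solver that succeeds on every instance with a biconnected roadmap of at least $6N^4$ vertices. On grid graphs, $32N^3$ vertices suffice. Section 5 constructs unsolvable instances whose biconnected roadmaps have $\Omega(N^4)$ and $\Omega(N^3)$ vertices, respectively. These lower bounds exclude all solutions, including those that revisit vertices.

▶ *We show that small fleets are tractable.* Section 6 decides in time $f(N)\cdot(|V|+|E|)$ whether there is a solution satisfying the relaxed condition of Okumura et al. No connectivity assumption is needed. When starts and goals are parking bays, this decides OTIMAPP itself, although that case remains NP-hard.

Three proofs are completed in the appendix. Earlier work is discussed in Section 7.

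## 2 Problem Definition

An *instance* consists of a simple undirected graph $G=(V,E)$ and $N\ge2$ agents. Agent $i$ has a start $s_i$ and a goal $g_i$. **Throughout, these $2N$ vertices are pairwise distinct.**

A *path* $\pi_i$ is a finite walk from $s_i$ to $g_i$, with $t$-th vertex $\pi_i[t]$. It may repeat vertices unless it is called *simple*. Each agent has a *progress index*, initially one. A *schedule* activates agents one at a time. An activated agent advances one step if it has not finished its path and its next vertex is vacant. A schedule is *fair* if it activates each agent infinitely often. A set of paths is a *solution* if all agents finish under every fair schedule.

A *roadmap* of an instance is a subgraph $H$ of $G$ such that

1. $H$ contains no goal,
2. every goal has a neighbor in $H$, and
3. every start lies in $H$ or has a neighbor in $H$.

A *parking instance on $H$* is obtained by attaching $2N$ new leaves, called *bays*, to a graph $H$ and using them as starts and goals. The *request* of agent $i$ is the pair $(u_i,v_i)$ of vertices to which $s_i$ and $g_i$ are attached. Requests may repeat, and $u_i=v_i$ is allowed.

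**Other Notations.** A graph is *biconnected* if it is connected, has at least three vertices, and has no cut vertex. A *block* is a maximal biconnected subgraph or a bridge. A *grid graph* is a finite subgraph of the square grid $\mathbb Z^2$, not necessarily induced. An *arc* is an edge with a direction. Agent $i$ *uses* the arcs $(\pi_i[t],\pi_i[t+1])$.

**Rationale and remarks.** Goals are excluded from the roadmap because an agent that arrives early occupies its goal forever. Our positive result on space holds for every instance with a large biconnected roadmap. The negative results hold already for parking instances.

## 3 Solution Analysis

This section replaces schedules by a condition on arcs. A *potential cyclic deadlock* consists of distinct agents $i_1,\dots,i_m$ and indexes $t_1,\dots,t_m$ with $\pi_{i_a}[t_a+1]=\pi_{i_{a+1}}[t_{a+1}]$ for all $a$, where subscripts are taken modulo $m$.

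Okumura et al. [2022, Thm. 5.1] proved that a set of paths is a solution if no agent visits another agent's goal and there is no potential cyclic deadlock. We call such a set a *relaxed solution*. Their deadlock-based search (DBS) finds one exactly when one exists.

**Definition 3.1 (rainbow).** A simple directed path or cycle is *rainbow* if its arcs can be assigned to pairwise distinct agents, each of which uses its assigned arc. Cycles of length two are included.

Every closed walk contains a simple cycle. Hence a potential cyclic deadlock exists if and only if a rainbow cycle does. Shortening paths to simple paths creates no rainbow cycle, since it only removes arcs.

**Definition 3.2 (routing).** A *routing* of requests $(u_i,v_i)$ in $H$ is a family of simple $u_i$–$v_i$ paths with no rainbow cycle. The graph $H$ *serves $N$ agents* if every list of $N$ requests has a routing.

In a routing, no edge is used in both directions.

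**Lemma 3.3 (from routings to solutions).** An instance with a roadmap that serves $N$ agents has a relaxed solution with simple paths.

*Proof.* Let $H$ be the roadmap. Let $u_i$ be $s_i$ if $s_i\in H$, and a neighbor of $s_i$ in $H$ otherwise. Let $v_i$ be a neighbor of $g_i$ in $H$. Route these requests and extend the paths to the starts and goals. Each added vertex is visited by one agent only, so it lies on no rainbow cycle. No agent visits another's goal. ∎

In general, a solution may contain potential deadlocks that no schedule reaches. Bays rule this out.

**Lemma 3.4 (parking instances).** For a parking instance on $H$, the following are equivalent: it has a solution; it has a relaxed solution; its requests have a routing in $H$.

*Proof sketch.* In a solution, no agent enters another's start bay. Take a potential cyclic deadlock with the smallest sum of indexes and move the agents backward. If they get stuck, there is a smaller such deadlock. Otherwise they return to their starts, and the deadlock is reachable. The full proof is in Appendix A. ∎

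A request whose ends lie in one component determines which blocks a simple path crosses, and where it enters and leaves each of them. It thereby *induces* a request in each of these blocks.

**Lemma 3.5 (blocks).** Such requests have a routing if and only if the induced requests have a routing in every block.

*Proof.* Restrict paths to blocks in one direction, and concatenate them in the other. Every simple cycle, including one of length two, lies in a single block. ∎

## 4 Solver

**Theorem 4.1 (sufficient space).** A biconnected graph $H$ serves $N$ agents if

1. $|V(H)|\ge 6N^4$, or
2. $H$ is a grid graph and $|V(H)|\ge 32N^3$.

In both cases a routing can be found in polynomial time. Hence, given an instance and such a roadmap, a solution with simple paths can be found in polynomial time.

The solver sends traffic along an acyclic network from a vertex $a$ to a vertex $b$. Agents also need a way back from $b$ to $a$ that cannot become part of a deadlock. This is either a corridor too long for the fleet to fill, or a family of return paths protected by vertices that only one agent visits.

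### 4.1 Long Corridors

We use *$st$-numberings* [Lempel et al., 1967; Even and Tarjan, 1976]. For distinct vertices $a,b$ of a biconnected graph, one can compute in linear time an order of the vertices with $a$ first and $b$ last, in which every other vertex has an earlier and a later neighbor. The usual statement assumes that $ab$ is an edge, but adding this edge changes no other vertex's neighbors.

We call this an *$(a,b)$-order*. Directing every edge toward its later end gives an acyclic digraph in which every vertex lies on a directed $a$–$b$ path.

A *terminal* is an end of a request. A *corridor* of a graph $K$ is a simple path whose interior vertices have degree two in $K$.

**Lemma 4.2 (corridor).** Suppose that a biconnected subgraph $K$ contains all terminals and has a corridor with at least $N$ edges. Then a routing can be found in polynomial time.

*Proof.* Let $ab$ be an edge of the corridor. Direct $K$ by an $(a,b)$-order, and then reverse the edge $ab$. The result is strongly connected, so each request has a directed simple path.

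Every directed cycle uses $(b,a)$. It therefore contains the whole corridor and at least one more edge. With more than $N$ arcs, it is not rainbow. ∎

### 4.2 Finding a Way Back

> **Algorithm 1: Routing on a large biconnected roadmap**
>
> 1. Build a biconnected *skeleton* $K$ that contains the terminals and consists of $O(N)$ corridors.
> 2. If one of these corridors is long, apply Lemma 4.2 and stop.
> 3. Divide the other vertices into levels. If there are $N$ levels, obtain a long corridor, apply Lemma 4.2, and stop.
> 4. Use the largest level to find $N$ return paths between two vertices of $K$.
> 5. Direct $K$ acyclically and give each agent its own return path.

*Proof of Theorem 4.1.* We describe the steps and show that they succeed.

*A. The skeleton.* Adding an arbitrary terminal if necessary, assume that there are between $2$ and $2N$ terminals. Start with a cycle $K$ through two of them, and *mark* these two.

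While some terminal $v$ lies outside $K$, Menger's theorem gives two paths from $v$ to $K$ that share only $v$ and meet $K$ only at their last vertices. Add both paths to $K$ and mark their last vertices. The graph $K$ remains biconnected.

The marks cut $K$ into corridors, which we call *segments*. Initially there are two marks and two segments. Each of the at most $2N-2$ additions creates at most two marks and three segments. Thus there are fewer than $4N$ marks and fewer than $6N$ segments.

If a segment has at least $N$ edges, Lemma 4.2 applies. Otherwise
$$\kappa:=|V(K)|\le |E(K)|<6N^2. \tag{1}$$

*B. Levels.* Fix an $st$-numbering of all of $H$ whose first and last vertices lie in $K$. Put $W=V(H)\setminus V(K)$.

Suppose that $H[W]$ has an increasing path with $N$ vertices. Extend it backward through earlier neighbors and forward through later neighbors, until each end first meets $K$. The result is an increasing path with distinct ends in $K$. Adding it to $K$ gives a biconnected graph in which it is a corridor, and Lemma 4.2 applies.

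Assume now that there is no such path. The *level* of $w\in W$ is the largest number of vertices on an increasing path of $H[W]$ ending at $w$. Levels lie in $\{1,\dots,N-1\}$. Of two adjacent vertices of $W$, the later has the higher level.

*C. Grid graphs.* From any vertex of $W$, repeatedly moving to an earlier neighbor reaches $K$ within $N-1$ steps. Every vertex of $K$ is within $N-1$ steps of a mark. So $H$ is covered by fewer than $4N$ balls of radius $2N-2$.

In $\mathbb Z^2$, a ball of radius $\rho$ has $2\rho^2+2\rho+1$ vertices, which here is less than $8N^2$. Hence a grid graph that gets this far has fewer than $32N^3$ vertices. This proves case 2.

*D. Private vertices.* In case 1, let $X$ be a level with the most vertices. By (1), $|V(H)|>N^2\kappa$, so
$$|X|\ge\frac{|V(H)|-\kappa}{N-1}>(N+1)\kappa. \tag{2}$$

Give each $w\in W\setminus X$ a *parent*. If its level is below that of $X$, choose an earlier neighbor. Otherwise choose a later neighbor. Following parents moves away from the level of $X$ until it reaches $K$. The parent edges therefore form a spanning forest $F$ of $H-X$, and each tree contains exactly one vertex of $K$, its *root*.

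For each $x\in X$, choose an earlier neighbor $x^-$ and a later neighbor $x^+$. Neither lies in $X$. The root of $x^-$ is earlier than $x$, and the root of $x^+$ is later than $x$. Join these two roots by an edge labeled $x$. This defines a loopless multigraph $M$ on $V(K)$ with $|X|$ edges.

*E. Return paths.* We use a standard density argument [Mader, 1971]. If every two vertices of a loopless multigraph on $\kappa$ vertices are separated by a cut of at most $N-1$ edges, then it has at most $(N-1)(\kappa-1)$ edges. To see this, remove one such cut and apply induction to both sides.

By (2) and Menger's theorem, $M$ thus has distinct vertices $a,b$ joined by $N$ edge-disjoint paths. Direct them from $b$ to $a$. Replace each edge labeled $x$ by the corresponding path of $H$, which consists of $x^-xx^+$ and two paths in $F$.

Together these walks form an integral $b$–$a$ flow of value $N$, with at most one unit through each $x\in X$. Cancel opposite flow on every edge, and decompose the result into paths, discarding cycles. We obtain directed $b$–$a$ paths $Q_1,\dots,Q_N$ such that

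- they use only edges of $F$ and edges incident with $X$;
- no edge is used in both directions; and
- each vertex of $X$ lies on at most one of them.

*F. The routing.* Direct $K$ by a new $(a,b)$-order of $K$, obtaining $\vec K$. In $\vec K\cup Q_i$ one can travel from $u_i$ to $b$, then to $a$, and then to $v_i$. Give agent $i$ a simple directed $u_i$–$v_i$ path in this digraph.

Suppose that there is a rainbow cycle. It avoids $X$, because each vertex of $X$ is visited by at most one agent. Hence it lies in $K\cup F$. No edge is used in both directions, so its length is at least three. Each tree of $F$ meets $K$ in a single vertex, so the cycle lies in $K$. This contradicts the acyclicity of $\vec K$.

All steps use only $st$-numberings, graph searches, longest paths in an acyclic digraph, and polynomially many maximum flows. The last claim of the theorem follows from Lemma 3.3. ∎

For a general connected graph, the relevant quantity is the size of its smallest block.

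**Corollary 4.3 (smallest block).** Let $H$ be connected, with a smallest block of $\beta$ vertices. Then $H$ serves $N$ agents whenever $6N^4\le\beta$, and it does not serve $2\beta-2$ agents.

*Proof.* The first claim follows from Theorem 4.1 and Lemma 3.5.

For the second, choose distinct $u,v$ in that block, with $\beta-1$ requests in each direction. In a digraph on $\beta$ vertices, any $\beta-1$ simple $u$–$v$ paths contain a rainbow $u$–$v$ path [Aharoni et al., 2015, Cor. 2.2]. We get rainbow paths in both directions, on disjoint sets of agents. Their union contains a rainbow cycle. ∎

## 5 Unsolvable Instances

The proof above pays four factors of $N$: the number of segments, their length, the number of levels, and the size of a level per skeleton vertex. This section shows that all four are necessary.

**Theorem 5.1 (insufficient space).** There is a constant $c>0$ such that, for every $N\ge144$, each of the following exists:

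1. an unsolvable $N$-agent parking instance on a biconnected planar graph of maximum degree three with at least $cN^4$ vertices;
2. an unsolvable $N$-agent parking instance on a biconnected graph with at least $cN^3$ vertices, such that the whole graph $G$, including bays, is a grid graph.

In both, each vertex has at most one start bay and one goal bay.

Together with Theorem 4.1, this shows that the least size of a biconnected roadmap that guarantees solvability is $\Theta(N^4)$ in general and $\Theta(N^3)$ on grid graphs.

We use two gadgets. The *ladder* forces traffic around a short cycle. The *link* holds many vertices while remaining easy to fill with agents from end to end.

### 5.1 Links

**Definition 5.2 (link).** A *link* is a connected graph with two degree-one vertices, its *poles*, in which every edge lies on a simple path between the poles. Such a path is a *traversal*. It is an *$(\ell,h)$-link* if

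- every traversal has at most $\ell$ edges, and
- whenever $h$ agents traverse it in the same direction, some traversal in that direction is rainbow using only these agents.

Increasing $\ell$ or $h$ preserves the property. A path with $q$ edges is a $(q,q)$-link. Branching allows a quadratically larger graph with comparable parameters.

**Lemma 5.3 (large links).** For every $q=4^j$ with $j\ge0$, there is a $(5q,11q)$-link of maximum degree three with at least $q^2$ edges. It has a plane drawing with both poles on the outer face.

*Proof.* We apply two operations to an $(\ell,h)$-link with $h\ge\ell$.

*Series.* Concatenate $m$ copies, identifying consecutive poles. The result is an $(m\ell,\,h+(m-1)\ell)$-link. Indeed, choose a rainbow traversal of each copy in turn from the agents not yet assigned. At least $h$ remain at each step.

*Fork.* Suppose that the poles are nonadjacent, so $\ell\ge2$. Take two copies, identify their first poles, and identify their second poles. Attach a new pole by one edge to each merged vertex. The result is an $(\ell+2,\,2h)$-link. Indeed, among $2h$ agents, some $h$ traverse the same copy. A rainbow traversal of that copy takes at most $\ell$ agents, leaving at least $2h-\ell\ge2$ for the two new edges.

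Both operations preserve the inequality $h\ge\ell$, the degree bound, and the required drawing.

Let $R_0$ be a single edge. Obtain $R_{i+1}$ by putting two copies of $R_i$ in series and then forking twice. Then $R_i$ has at least $8^i$ edges and is an $(\ell_i,h_i)$-link, where
$$\ell_0=h_0=1,\qquad \ell_{i+1}=2\ell_i+4,\qquad h_{i+1}=4(h_i+\ell_i).$$
Thus $\ell_i=5\cdot2^i-4$, and
$$\frac{h_j}{4^j}=1+\sum_{i<j}\frac{\ell_i}{4^i}<1+10-\frac{16}{3}<6.$$

Finally, put $2^j$ copies of $R_j$ in series. The result has at least $16^j=q^2$ edges, and its parameters are at most $5q$ and $6q+5q$. ∎

### 5.2 Ladders

A *ladder* has two disjoint paths, the *top* and *bottom rails*, running from west to east. They are joined by pairwise disjoint links, called *rungs*. Each rung has one pole on each rail and otherwise avoids the rails. The rungs occur in the same order on both rails, and the first and last join the ends of the rails.

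```
 +---+---+---+---+---+---+-- ... --+---+---+   top rail
 o   #   #   |   #   #   |         #   #   o
 o   #   #   o   #   #   o         #   #   o
 o   #   #   |   #   #   |         #   #   o
 +---+---+---+---+---+---+-- ... --+---+---+   bottom rail
west       inner       inner             east
depot      depot       depot             depot
```
*Figure 1: A ladder. Circles are stations. Columns of # are ordinary rungs.*

An *$(L,r,D)$-ladder* has $D+2$ special rungs, called *depots*, which are paths. The first and last rungs are the *end depots*, and the other $D$ are *inner depots*. Some interior vertices of depots are *stations*. We require the following.

- **(L1)** Each inner depot has two edges, and its middle vertex is a station.
- **(L2)** Each end depot has $r$ stations and at most $L$ other interior vertices.
- **(L3)** Each rail has at most $L$ edges between consecutive depots.
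- **(L4)** Every other rung, called *ordinary*, is an $(L,r)$-link.

This graph is biconnected: the rails and end depots form a cycle, and every other vertex lies on a traversal joining two vertices of that cycle.

There are $2r+D$ requests. Match the stations of the two end depots. For each matched pair, create one *eastbound* and one *westbound* agent. Number the inner depots from west to east, and send one *local* agent from the station of depot $j$ to that of depot $j+2$ modulo $D$.

Assume $D\ge4$. Each station then has one departing and one arriving agent, and no agent has both ends in the same depot. Consecutive inner depots have no agent in common.

**Lemma 5.4 (ladder).** If $D\ge4$ and $r>4L$, these requests have no routing.

*Proof.* Suppose that a routing exists. Its paths are simple, and no edge is used in both directions.

*A. Each depot has a direction.* The agent departing from a station goes directly to one pole of its depot. The arriving agent comes directly from a pole. These poles differ, since otherwise an edge would be used in both directions.

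So these two agents together cover the depot in one direction, one before the station and the other after it. All stations of the depot give the same direction, which we call *up* or *down*.

*B. Each gap has a direction.* A *gap* consists of the two rail pieces between consecutive rungs. Every eastbound agent traverses one of them eastward, and every westbound agent traverses one of them westward. Hence all $r$ eastbound agents use one piece, and all $r$ westbound agents use the other.

Call the gap *clockwise* if its top piece is eastward. Exchanging the names of the rails if needed, assume that the first gap is clockwise.

*C. Two nearby rungs point in opposite directions.* The west depot points up, because the eastbound agents leave it through its top pole. Let $R^*$ be the rung at the east end of the maximal initial sequence of clockwise gaps.

The eastbound agents reach the top pole of $R^*$, which is not a station. Every rail edge at this pole is directed toward it, so they continue into $R^*$. If $R^*$ is a depot, it points down. If it is ordinary, it has no station, so all $r$ eastbound agents traverse it downward. We say that it points down in this case too.

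List the depots west of $R^*$, followed by $R^*$. The list has consecutive members $R,R'$ such that $R$ points up and $R'$ points down. The rung $R$ is a depot, and no depot lies strictly between $R$ and $R'$. By (L3), each rail has at most $L$ edges between them. At most one of them is an end depot.

*D. There is a rainbow cycle.* Go up $R$, east along the top rail, down $R'$, and west along the bottom rail. We assign distinct agents to the arcs in four steps.

1. If $R'$ is ordinary, use (L4) to choose a downward rainbow traversal. This takes at most $L$ eastbound agents.
2. Assign the at most $2L$ rail arcs greedily to eastbound and westbound agents. Each such arc is used by $r>3L$ of them.
3. If $R$ or $R'$ is an inner depot, assign its two arcs to its two local agents. If both are, the four agents are distinct.
4. If $R$ or $R'$ is an end depot, assign its arcs by Hall's theorem, as follows.

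Let $J$ be a nonempty set of arcs of this end depot. Let $p$ be the number of stations in the interior of the shortest subpath containing $J$. By (L2), $|J|\le p+L+1$.

By part A, at least one of the two agents of every station of the depot uses an arc of $J$. For each of those $p$ stations, both do. This gives $r+p$ distinct agents, all eastbound or westbound. At most $3L$ of them are already assigned, so the number available is at least
$$r+p-3L\ge p+L+1\ge|J|.$$
Hall's condition holds. The cycle is rainbow, a contradiction. ∎

*Proof of Theorem 5.1.* For an integer $1\le q\le N/48$, set
$$L=5q,\qquad r=22q,\qquad D=N-44q\ge4q. \tag{3}$$
Every $(L,r,D)$-ladder gives a parking instance with exactly $N$ agents and two bays per station. By Lemmas 5.4 and 3.4, it has no solution.

For claim 1, let $q$ be the largest power of four that is at most $N/48$. Between each two consecutive depots, put $q$ copies of the link from Lemma 5.3. Give each gap one edge on each rail, and make every interior vertex of an end depot a station. Conditions (L1)–(L4) hold, since $q+1\le L$ and $11q\le r$.

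This ladder is planar and has maximum degree three. It has at least $D\cdot q\cdot q^2\ge4q^4$ edges, hence at least $8q^4/3$ vertices. Since $q>N/192$, this is $\Omega(N^4)$.

For claim 2, take $q=\lfloor N/48\rfloor\ge3$. Between consecutive depots, put $q$ ordinary rungs, each a path with $q$ edges. Appendix B draws such a ladder and its bays in $\mathbb Z^2$. It has at least $Dq(q-1)=\Omega(N^3)$ vertices. ∎

## 6 Computational Complexity

Theorem 4.1 shows that large blocks never obstruct a routing. This confines the difficulty to blocks whose size depends only on $N$.

**Theorem 6.1 (fixed-parameter tractability).** There is a computable function $f$ with the following property. For undirected instances with pairwise distinct starts and goals, the existence of a relaxed solution is decidable in time $f(N)\cdot(|V|+|E|)$. If one exists, it can be found in time $f(N)\cdot|V|^{O(1)}$. For parking instances, the same bounds hold for unrestricted solutions.

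*Proof.*

*A. Removing goals.* Let $H$ be $G$ without the goals, and let $Z_i$ be the set of neighbors of $g_i$ in $H$. A relaxed solution can be shortened to simple paths. It therefore exists exactly when there are $z_i\in Z_i$ such that the requests $(s_i,z_i)$ have a routing in $H$.

*B. Simplifying large blocks.* In every block with at least $6N^4$ vertices, replace the edges by a cycle through the same vertices. Call the result $H'$.

The vertex sets of the blocks and components are unchanged, and so are all induced requests. By Theorem 4.1, both the old block and the new cycle serve $N$ agents. By Lemma 3.5, the same lists of $N$ requests have routings in $H$ and in $H'$. Every block of $H'$ is a cycle or has fewer than $6N^4$ vertices, so $H'$ has treewidth less than $6N^4$.

*C. Deciding.* On vertex-labeled graphs of treewidth at most $w$, a monadic second-order sentence $\varphi$, with quantification over vertex and edge sets, can be decided in linear time. The constant factor is a computable function of $w$ and $\varphi$ [Courcelle, 1990; Bodlaender, 1996].

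Label $s_i$ and $Z_i$ in $H'$. Our sentence asserts that there are edge sets $P_1,\dots,P_N$, each forming a possibly trivial simple path from $s_i$ to $Z_i$, with no rainbow cycle. Agent $i$ uses $(u,v)$ exactly when $uv\in P_i$ and $u$ is connected to $s_i$ in $P_i-uv$, which is expressible. A rainbow cycle has at most $N$ arcs, so its existence is a finite disjunction over sequences of distinct agents. Thus the sentence depends only on $N$.

*D. Constructing.* Fix the $z_i$ one at a time, by testing singleton subsets of $Z_i$. Route the induced requests in $H$, using Theorem 4.1 in large blocks and exhaustive search in the others. Concatenate the paths and append the goals.

The claim for parking instances follows from Lemma 3.4. ∎

OTIMAPP is known to be NP-hard [Okumura et al., 2022; 2023]. Hardness persists in our restricted setting, so $f$ cannot be a polynomial unless P = NP. The proof is in Appendix C.

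**Proposition 6.2 (complexity with bays).** Deciding whether a parking instance has a solution is NP-hard.

## 7 Related Work

The closest work is that on *OTIMAPP* itself [Okumura et al., 2022; 2023], from which we take the model, the deadlock notions, and the relaxed condition. It notes that vertex-disjoint paths always form a solution. For distinct terminals, such paths exist in every $10N$-connected graph [Thomas and Wollan, 2005]. That guarantee needs connectivity growing with the fleet, which excludes planar maps. We know of no earlier guarantee for OTIMAPP based on biconnectivity and size alone.

*Biconnected roadmaps* are familiar in settings with more control. Besides pebble motion [Wilson, 1974; Kornhauser et al., 1984], they underlie guarantees for online time-independent planning [Okumura et al., 2021]. Miyashita et al. [2023] combine a strong orientation, as in Robbins [1939], with detours chosen at runtime. Parking instances on connected graphs are well-formed in the sense of Čáp et al. [2015], and timed planning solves them by moving one agent at a time. Theorem 5.1 shows how much is lost when the paths are fixed and the schedule is uncontrolled.

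In *deadlock-free packet routing*, Dally and Seitz [1987] use acyclic dependencies between channels, and Mendlovic and Matias [2025] characterize the networks that admit such a routing. There the resources are channels and the number of packets is unrestricted. Here the resources are vertices, and cyclic dependencies are harmless if the fleet cannot fill them.

In graph theory, Aharoni et al. [2015] characterize the largest families of $s$–$t$ paths with no *rainbow* $s$–$t$ path. These consist of internally disjoint paths, each repeated once fewer than its length. Our corridors and private vertices are the two extremes of this pattern. The division into levels follows Mirsky [1971], and the links resemble the recursive diamond and Laakso graphs of metric embedding theory.

## 8 Conclusion

On biconnected roadmaps, with pairwise distinct starts and goals, enough space always makes a time-independent plan possible. The worst-case amount is $\Theta(N^4)$ vertices in general and $\Theta(N^3)$ on grid graphs. These are feasibility results: we have not optimized the constants or the path lengths, and particular maps can need far less. The thresholds for roadmaps of higher connectivity, and for instances whose whole graph is an induced subgraph of the grid, remain to be determined.

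## Appendix

### A Proof of Lemma 3.4

A routing gives a relaxed solution as in Lemma 3.3, and a relaxed solution is a solution. It remains to obtain a routing from an arbitrary solution $\{\pi_i\}$.

*A. No agent visits another's start.* Suppose that $\pi_j$ contains $s_i$, with $j\ne i$. Keep $i$ at its start, and activate the other agents until none of them can move. Agent $j$ has not finished.

Starting from $j$, repeatedly pass to the agent that occupies the current agent's next vertex. This sequence reaches a finished agent, repeats an agent, or reaches $i$. In the last case, the preceding agent stands on the only neighbor of $s_i$, so it and $i$ block each other. In every case some unfinished agent can never move again, a contradiction.

*B. There is no potential cyclic deadlock.* Otherwise choose one with the smallest sum of indexes. Its agents stand on distinct vertices, since a repeated vertex would give a shorter deadlock with a smaller sum. Put these agents at their indexes and all others at index one. By part A, no two agents share a vertex.

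While some agent has index greater than one and its preceding vertex is vacant, move it one step backward. If all indexes reach one, reversing these moves gives a schedule that reaches the deadlock. This is impossible for a solution.

So the process stops at indexes $c_i$ such that $B=\{i:c_i>1\}$ is nonempty. All agents of $B$ belong to the chosen deadlock. For $i\in B$, the vertex $\pi_i[c_i-1]$ is occupied by another agent $\sigma(i)$. By part A, that agent is not on its own start, so $\sigma(i)\in B$. Hence $\sigma$ has a cycle of length at least two, along which
$$\pi_{\sigma(i)}[(c_{\sigma(i)}-1)+1]=\pi_i[c_i-1].$$
The agents of this cycle, in reverse order and with indexes $c_i-1$, form a potential cyclic deadlock with a smaller sum. This is a contradiction.

*C. Shortening.* By part B, there is no rainbow cycle. Shorten every path to a simple path. A simple path has no leaf in its interior, so deleting its first and last vertices leaves a path in $H$. These paths form a routing. ∎

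### B Drawing the Ladder in the Grid

Use the parameters (3) with $q\ge3$, and put $w=2q+6$.

- The **bottom rail** runs straight from $(0,0)$ to $((D+1)w,0)$.
- The **top rail** runs from $(0,q)$ to $((D+1)w,q)$, with one dip for each $j=1,\dots,D$. The dip descends from $(jw-2,q)$ to $(jw-2,2)$, continues to $(jw+2,2)$, and climbs to $(jw+2,q)$.
- **Inner depot $j$** is the path $(jw,0),(jw,1),(jw,2)$. Its bays are $(jw\pm1,1)$.
- For $j=0,\dots,D$, there are $q$ **ordinary rungs**. They run vertically from height $0$ to height $q$, at abscissas $jw+4,\,jw+6,\dots,jw+2q+2$.
- The **west depot** consists of three straight pieces through $(0,0)$, $(-11q-1,0)$, $(-11q-1,q)$, and $(0,q)$. Its stations are $(-m,0)$ and $(-m,q)$ for $1\le m\le11q$. Each has its bays directly above and below it.
- The **east depot** is the mirror image of the west depot.

The bays are distinct and lie outside the ladder. Each is joined only to its station.

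Condition (L1) is immediate. Each end depot has $22q=r$ stations and $q+1\le L$ other interior vertices, giving (L2). Between consecutive depots, each rail has at most $w+2(q-2)=4q+2\le L$ edges, giving (L3). Ordinary rungs are $(q,q)$-links, giving (L4). ∎

### C Proof of Proposition 6.2

We reduce from 3-SAT, following the reduction of Arkin and Hassin [2002] for orienting mixed graphs. Repeated requests take the place of directed edges. Assume that no clause contains a variable twice.

*A. Construction.* Create an edge $l_xr_x$ for each variable $x$, and vertices $a_C,b_C$ for each clause $C$. If $x\in C$, *prescribe* the arcs $(a_C,l_x)$ and $(r_x,b_C)$. If $\lnot x\in C$, prescribe $(a_C,r_x)$ and $(l_x,b_C)$.

Let $H$ consist of the variable edges and the edges underlying the prescribed arcs. Say it has $n$ vertices and $m$ edges. Create $2mn$ copies of the request $(u,v)$ for every prescribed arc $(u,v)$, and $2mn$ copies of $(a_C,b_C)$ for every clause. By Lemma 3.4, it suffices to consider routings.

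*B. A satisfying assignment gives a routing.* Keep the prescribed directions. Direct the edge of $x$ from $l_x$ to $r_x$ if $x$ is true, and oppositely otherwise. This orientation is acyclic and contains a path for every request.

*C. A routing gives a satisfying assignment.* Call an arc *heavy* if at least $n$ agents use it. A cycle of heavy arcs would be rainbow by greedy assignment, so the heavy arcs are acyclic. Fewer than $2mn$ agents use an arc that is not heavy. Thus some copy of every request uses only heavy arcs.

In particular, the reverse of a prescribed arc is not heavy. A heavy $a_C$–$b_C$ path must therefore cross the edge of a variable in $C$, in the direction corresponding to its literal. Set $x$ true exactly when $(l_x,r_x)$ is heavy. No edge is heavy in both directions, so every clause is satisfied. ∎
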